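# Gaussian Upper Bounds Force Rectifiability and Weyl's Law: The Structure of Data Spaces in $\mathbb R^Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data space is a metric measure space with an orthonormal system whose heat kernel obeys a Gaussian upper bound with some exponent $q$. The notion was designed to free constructive learning theory from the manifold assumption. We show that, for data in a Euclidean space, it implies a measure-theoretic form of that assumption. The exponent is an integer, and the measure is $q$-rectifiable wherever the system does not vanish. The eigenvalues obey Weyl's law, and the localized kernels are asymptotically Euclidean at almost every point. No positivity, kernel lower bound, or Poincaré inequality is assumed. When the first function of the system is constant, we characterize the admissible measures by a Nash inequality and prove that their supports are uniformly rectifiable. This gives a new characterization of uniform rectifiability.

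## 1 Introduction

Suppose that a function is to be learned from its values at points drawn from an unknown probability measure $\mu$ on $\mathbb R^Q$. If $\mu$ lives on a $q$-dimensional manifold, then localized kernels built from the Laplace–Beltrami eigenfunctions give good approximations without any optimization.

Mhaskar [22] and O'Dowd [23, Chapter 3] develop this theory from two inequalities alone. Balls of radius $r$ must have measure $O(r^q)$, and there must be an orthonormal system $\{\phi_k\}$ and numbers $\lambda_k\to\infty$ with

$$\Big|\sum_k e^{-\lambda_k^2t}\phi_k(x)\phi_k(y)\Big|\le \kappa_1t^{-q/2}\exp\big(-\kappa_2|x-y|^2/t\big).$$

The resulting object is called a *data space*. The number $q$ need not be an integer, and the system need not come from a differential operator or a Markov process. The first problem listed in [23, Chapter 5] asks for methods that work on compact sets more general than manifolds, and data spaces are the natural candidates. The purpose of this paper is to determine which measures they cover.

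**Theorem 1.1 (Informal statement).** *A data space in $\mathbb R^Q$ has integer exponent $q$. Apart from a null set and the common zeros of the $\phi_k$, it lies on countably many $q$-dimensional $C^1$ manifolds. Its spectrum and kernels have the leading asymptotics of a Laplacian for a measurable Riemannian metric. If $\lambda_0=0$ and $\phi_0\equiv1$, then all but an $\epsilon$ fraction of every ball lies in a single bi-Lipschitz chart, with distortion independent of the ball.*

We note some features of the results.

1. They concern **every** orthonormal system. On the Sierpiński gasket, for example, no self-adjoint operator of any kind satisfies the bound above with respect to the Hausdorff measure.
2. An upper bound alone implies exact asymptotics.
3. When $\phi_0\equiv1$, the existence of a system is equivalent to an inequality involving only $\mu$.
4. Uniform rectifiability is the best possible conclusion that passes to regular subsets.

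We discuss earlier work in Section 2 and outline the argument in Section 3. Definitions are in Section 4, the theorems in Section 5, and the proofs in Section 6.

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on the fixed quantities under discussion, including $Q$. We write $A\sim B$ if $A\lesssim B\lesssim A$.

## 2 Related Ideas

Self-adjoint operators with Gaussian upper bounds are a standard setting for harmonic analysis [17]. The bound is closely tied to finite speed of wave propagation [10, 19, 24]. In this literature the existence of the operator is a hypothesis.

The geometric consequences known to us require a Poincaré inequality, or two-sided bounds for a Markov kernel. This is so in Cheeger's theory [8], in the absolute continuity theorem of De Philippis, Marchese and Rindler [15], and in the recent heat kernel results of [9, 18].

The closest result is due to Azzam [4]. He proved that an Ahlfors $q$-regular subset of $\mathbb R^Q$ with a weak $(1,q)$-Poincaré inequality is uniformly rectifiable. We conclude with the same criterion of David and Semmes, but start from an $L^2$ Nash inequality. This is strictly weaker than the $(1,2)$-Poincaré inequality. It holds, for instance, on any finite union of compact $q$-dimensional submanifolds, however they touch or cross.

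Weyl's law is known for elliptic operators with measurable coefficients [5] and under synthetic Ricci curvature bounds [2]. In those works the form of the operator and the local structure of the space are available beforehand. Here both must be derived.

Three tools are borrowed.

- The Phragmén–Lindelöf step in Lemma 6.1 is due to Coulhon and Sikora [10].
- Lemma 6.4 is a version of Allard's strong constancy lemma [1], in the form developed by De Philippis and Rindler [16]. It was used to prove rectifiability of varifolds in [14].
- The matrices in Section 6.3 are the subadditive quantities of homogenization theory [3, 11].

## 3 An Overview of the Proof

Complex analysis shows that the energy $\sum_k\lambda_k^2|\hat v(k)|^2$ of $v=e^{i\xi\cdot x}u$ is a quadratic polynomial in $\xi$. Its leading part defines a matrix field $A(x)$ and gives a chain rule. At almost every point, the rescaled heat kernels then solve a constant coefficient heat equation in the limit, so they converge to a Gaussian with covariance $2tA(x)$. The upper bound forces $\operatorname{rank}A(x)\ge q$. A singular integral estimate upgrades weak convergence to convergence in measure. This yields the reverse inequality, rectifiability, and Weyl's law.

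For uniform rectifiability we attach to each dyadic cube the effective conductivity matrix of $\mu$ in that cube. These matrices form a bounded submartingale, so they change little at most cubes. At such a cube, $\mu$ is almost invariant under translation in the conducting directions. The Nash inequality shows that there are at least $q$ of these directions.

## 4 Background

### 4.1 Data Spaces

Let $\mu$ be a Borel probability measure on a compact set $\mathbb X\subset\mathbb R^Q$. Let $\{\phi_k\}_{k\ge0}$ be a real orthonormal system in $L^2(\mu)$, not necessarily complete, and let $0\le\lambda_0\le\lambda_1\le\cdots\to\infty$. We write $\mathbb B(x,r)$ for the closed Euclidean ball, $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\hat f(k)=\int f\phi_k\,d\mu$.

**Definition 4.1.** These objects form a **data space with exponent $q>0$** if the following hold.

1. (**Ball measure condition**)
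$$\mu(\mathbb B(x,r))\le\kappa r^q,\qquad x\in\mathbb R^Q,\ r>0.\tag{4.1}$$
2. (**Gaussian upper bound**) For $0<t\le1$, the operator $T_tf=\sum_ke^{-\lambda_k^2t}\hat f(k)\phi_k$ has a kernel satisfying
$$|K_t(x,y)|\le\kappa_1t^{-q/2}\exp(-\kappa_2|x-y|^2/t)\quad\text{a.e.}\tag{4.2}$$

The space is **conservative** if $\lambda_0=0$ and $\phi_0\equiv1$.

This includes the data spaces of [23, Section 3.2] whose metric is comparable to the Euclidean one. Unlike [23], we do not require the $\phi_k$ to be continuous. Conservativeness is the standing convention for compact spaces in [22].

By (4.1), $\int e^{-c|x-y|^2/t}d\mu(y)\lesssim t^{q/2}$. Integrating $K_{t/2}(x,\cdot)^2$ therefore gives, outside a null set which we discard,

$$\sum_ke^{-\lambda_k^2t}\phi_k(x)^2\lesssim t^{-q/2},\qquad0<t\le1.\tag{4.3}$$

Thus each $\phi_k$ is bounded, and the series for $K_t$ converges absolutely. By continuity in $t$, almost every $x$ satisfies (4.2) for almost every $y$ and all $t\in(0,1]$. We put

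$$\mathbb X_+=\bigcup_k\{\phi_k\ne0\},\qquad \Phi_n(H;x,y)=\sum_kH(\lambda_k/n)\phi_k(x)\phi_k(y).$$

The set $\mathbb X_+$ has positive measure. It has full measure if the system is complete or conservative.

### 4.2 Rectifiability

Let $\mathcal H^q$ denote Hausdorff measure. For integer $q$, a measure is **$q$-rectifiable** if it is absolutely continuous with respect to $\mathcal H^q$ and is carried by countably many $q$-dimensional $C^1$ submanifolds. The following facts are standard [21, Chapters 6, 15–18].

**Proposition 4.1.** *Let $\mu$ satisfy (4.1), and let $G$ be a Borel set on which $\liminf_{r\to0}r^{-q}\mu(\mathbb B(x,r))\ge c>0$.*

*(a) We have $\mu|_G=\theta\,\mathcal H^q|_G$ with $\theta\sim1$.*

*(b) (Besicovitch–Federer) If $q$ is an integer and $\mu|_G$ is not $q$-rectifiable, then some compact $F\subseteq G$ with $\mu(F)>0$ has null orthogonal projection onto almost every $q$-plane.*

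*(c) If $\mu|_G$ is $q$-rectifiable, then almost every $x\in G$ lies on a $q$-dimensional $C^1$ submanifold $\Gamma$ such that the total variation of $\mu-\theta(x)\mathcal H^q|_\Gamma$ on $\mathbb B(x,r)$ is $o(r^q)$.*

In case (c) we denote the tangent space of $\Gamma$ at $x$ by $\mathbb T_x$.

A closed set $E$ is **$q$-regular** if $\mathcal H^q(E\cap\mathbb B(x,r))\sim r^q$ for $x\in E$ and $0<r\le\operatorname{diam}E$. It is **uniformly rectifiable** if, in addition, $q$ is an integer and the following holds for every $\epsilon>0$. Apart from a set of measure $\epsilon r^q$, each such $E\cap\mathbb B(x,r)$ lies in a bi-Lipschitz image of a subset of $\mathbb R^q$, with constant independent of $x$ and $r$.

We call $(x,r)$ **$\epsilon$-flat** if there is a union $U$ of affine $q$-planes such that $E\cap\mathbb B(x,r)$ is within $\epsilon r$ of $U$, and $U\cap\mathbb B(x,r)$ is within $\epsilon r$ of $E$.

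**Proposition 4.2** (David–Semmes [13, Theorem I.1.57, Proposition II.3.18]). *Let $q$ be an integer and let $E\subset\mathbb R^Q$ be $q$-regular.*

*(a) Suppose that for every $\epsilon>0$, $x_0\in E$ and $\rho\le\operatorname{diam}E$,*
$$\int_0^\rho\mathcal H^q\{x\in E\cap\mathbb B(x_0,\rho):(x,r)\text{ is not }\epsilon\text{-flat}\}\,\frac{dr}r\le c(\epsilon)\rho^q.\tag{4.4}$$
*Then $E$ is uniformly rectifiable.*

*(b) $E$ is uniformly rectifiable if and only if it lies in the image of a continuous proper Sobolev map $z:\mathbb R^q\to\mathbb R^{Q+1}$ such that, for some Muckenhoupt $A_1$ weight $\omega$ and all $y,r$,*
$$|\nabla z|\lesssim\omega^{1/q},\qquad \int_{z^{-1}(\mathbb B(y,r))}\omega\lesssim r^q.$$

The sets in [13] are unbounded. The compact case follows by adjoining a $q$-plane.

## 5 Main Results

Our first theorem describes the measure.

**Theorem 5.1.** *In every data space, $q$ is an integer and $\mu|_{\mathbb X_+}$ is $q$-rectifiable, with density $\theta\sim1$.*

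The second describes the orthonormal system. Let $c_q=(2\pi)^{-q}\operatorname{vol}\{\xi\in\mathbb R^q:|\xi|\le1\}$.

**Theorem 5.2.** *In every data space there is a measurable field of symmetric matrices $A(x)\ge0$ with the following properties. For almost every $x\in\mathbb X_+$, the range of $A(x)$ is $\mathbb T_x$ and its nonzero eigenvalues are $\sim1$. Write $w(x)=\theta(x)^{-1}\det(A(x)|_{\mathbb T_x})^{-1/2}$.*

*(a) (**Weyl's law**) We have*
$$\lim_{n\to\infty}\frac1{n^q}\sum_{\lambda_k<n}\phi_k(x)^2=c_qw(x)\ \text{ a.e. on }\mathbb X_+,\qquad\lim_{n\to\infty}\frac{\#\{k:\lambda_k<n\}}{n^q}=c_q\int_{\mathbb X_+}w\,d\mu .$$

*(b) (**Universality**) For almost every $x\in\mathbb X_+$, every continuous compactly supported $H$ on $[0,\infty)$, and every $\rho>0$,*
$$n^q\int_{\mathbb B(x,\rho/n)}\bigg|\frac{\Phi_n(H;x,y)}{n^q}-\frac1{(2\pi)^q\theta(x)}\int_{\mathbb T_x}H\big(\sqrt{\xi\cdot A(x)\xi}\big)e^{in\xi\cdot(y-x)}d\xi\bigg|^2d\mu(y)\to0 .$$

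*(c) If the space is conservative, then $\sum_k\lambda_k^2\hat f(k)^2=\int\nabla f\cdot A\nabla f\,d\mu$ for all real $f\in C^1(\mathbb R^Q)$.*

The third theorem identifies the measures that admit a conservative system, and makes Theorem 5.1 quantitative for them.

**Theorem 5.3.** *Let $\mu$ be a compactly supported probability measure satisfying (4.1). The following are equivalent.*

*(a) $\mu$ is the measure of a conservative data space with exponent $q$.*

*(b) For all $f\in C^1(\mathbb R^Q)$ and $0<t\le1$,*
$$\|f\|_2^2\lesssim t\,\|\nabla f\|_2^2+t^{-q/2}\|f\|_1^2.\tag{5.1}$$

*When they hold, $\operatorname{supp}\mu$ is $q$-regular and uniformly rectifiable.*

**Corollary 5.4.** *A compact $q$-regular set in $\mathbb R^Q$ is uniformly rectifiable if and only if it lies in the support of a conservative data space with exponent $q$ in $\mathbb R^{Q+1}$.*

**Example 5.1.** The Hausdorff measures on the Koch curve and on the Sierpiński gasket and carpet belong to no data space, whatever the exponent. The same is true of the four-corner Cantor set, although its dimension is $1$. None of these measures has a nonzero rectifiable part.

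**Remark 5.1.** The Euclidean embedding cannot be dropped. Laakso's spaces [20] have arbitrary dimension $q>1$ and satisfy a Poincaré inequality, so they carry Gaussian heat kernels [8, 25].

**Remark 5.2.** Let $\Psi$ be continuous and rapidly decreasing, and let $f\in L^\infty(\mu)$. Theorem 5.1 and Proposition 4.1(c) give
$$n^q\int\Psi(n|x-y|)f(y)\,d\mu(y)\to\theta(x)f(x)\int_{\mathbb R^q}\Psi(|z|)\,dz\quad\text{a.e. on }\mathbb X_+ .$$
Thus explicit kernels that use only the number $q$, in the spirit of [23, Chapter 2], recover $\theta f$ on every Euclidean data space.

## 6 Proofs

### 6.1 The Energy Form

Let $\mathcal V$ be the closed complex span of $\{\phi_k\}$, and let $L$ be the self-adjoint operator on $\mathcal V$ with $L\phi_k=\lambda_k^2\phi_k$. On $\mathcal F=\operatorname{Dom}L^{1/2}$ we use the *bilinear* form
$$\mathcal E(u,v)=\sum_k\lambda_k^2\hat u(k)\hat v(k).$$
For $u\in L^2(\mu)$, as $t\downarrow0$ the quantity $t^{-1}\langle u-T_tu,u\rangle$ increases to $\mathcal E(u,\bar u)$ if $u\in\mathcal F$, and to $\infty$ otherwise. By polarization and (4.2), $\mathcal E(u,v)=0$ when $u,v\in\mathcal F$ vanish outside disjoint compact sets. We write $e_\xi(x)=e^{i\xi\cdot x}$ and $b=1/(2\kappa_2)$.

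**Lemma 6.1.** *Multiplication by $e_\xi$ preserves $\mathcal F$. There is a measurable field of real symmetric matrices $0\le A(x)\le bI$ such that, for all $u,v\in\mathcal F$, the function*
$$\xi\mapsto\mathcal E(e_\xi u,e_{-\xi}v)-\int(\xi\cdot A\xi)\,uv\,d\mu$$
*is affine.*

*Proof.* Let $\psi(x)=\xi\cdot x$ with $|\xi|=1$, and let $D=2\|\psi\|_\infty$. We first show that
$$\|e^{s\psi}T_te^{-s\psi}\|_{2\to2}\le e^{bs^2t},\qquad s\in\mathbb R,\ t>0.\tag{6.1}$$
We may assume $s>0$. For $t\le1$, (4.2) and Schur's test give (6.1) with an extra constant factor, because $sd\le\kappa_2d^2/(2t)+bs^2t$. For $t\ge1$ the trivial bound $e^{sD}$ does the same.

To remove the factor, fix $\tau>0$ and unit vectors $u,v\in L^2(\mu)$, and set
$$F(z)=e^{-b\tau z}\langle e^{z\psi}T_{\tau/z}e^{-z\psi}u,v\rangle,\qquad\operatorname{Re}z>0 .$$
This function is holomorphic, satisfies $|F(z)|\le e^{D\operatorname{Re}z}$, and is bounded on the positive axis. The Phragmén–Lindelöf theorem, applied in each quadrant, shows that $F$ is bounded. Applied in the half plane, it then gives $|F|\le1$. Taking $z=s$ and $\tau=st$ proves (6.1).

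Now let $u\in\mathcal F$, and consider the entire functions
$$g_t(z)=t^{-1}\langle u-e^{z\psi}T_te^{-z\psi}u,u\rangle .$$
We have $0\le g_t(0)\le\mathcal E(u,\bar u)$. By (6.1),
$$\operatorname{Re}g_t(z)\ge-t^{-1}\big(e^{b(\operatorname{Re}z)^2t}-1\big)\|u\|_2^2 .$$
The Borel–Carathéodory inequality shows that $\{g_t\}_{t\le1}$ is a normal family. Any limit $g$ as $t\to0$ satisfies $\operatorname{Re}g(z)\ge-b(\operatorname{Re}z)^2\|u\|_2^2$, so it is a polynomial of degree at most $2$.

On the imaginary axis, this says that $e^{is\psi}u\in\mathcal F$ and that its energy is a polynomial in $s$ of degree at most $2$. The coefficient of $s^2$ lies in $[0,b\|u\|_2^2]$.

The same holds with $e_\eta u$ in place of $u$. Hence $\xi\mapsto\mathcal E(e_\xi u,\overline{e_\xi u})$ has degree at most $2$ on every line, and is a polynomial of degree at most $2$ on $\mathbb R^Q$. Its quadratic part has the form $\sum\xi_i\xi_j\langle B_{ij}u,u\rangle$, with bounded self-adjoint operators $B_{ij}=B_{ji}$ on $\mathcal V$. We extend them by zero to $\mathcal V^\perp$.

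The quadratic part does not change when $u$ is replaced by $e_\eta u$, so $B_{ij}$ commutes with every $e_\eta$. Trigonometric polynomials are dense in $L^2(\mu)$, so $B_{ij}$ is multiplication by $A_{ij}=B_{ij}1$. The bounds on the coefficient of $s^2$ give $0\le A\le bI$. Polarization completes the proof. ∎

We fix this field $A$ from now on.

**Lemma 6.2.** *Let $u\in\operatorname{Dom}L$ be real. The map $f\mapsto fu$ is continuous from $C^1(\mathbb R^Q)$ to $\mathcal F$, and*
$$\mathcal E(fu,gu)=\int fg\,uLu\,d\mu+\int(\nabla f\cdot A\nabla g)\,u^2d\mu .\tag{6.2}$$
*Let $\phi=\phi_k$, $\lambda=\lambda_k$ and $\mathcal E_\lambda(u,v)=\mathcal E(u,v)-\lambda^2\int uv\,d\mu$. Then for $\varphi\in C^2(\mathbb R^Q)$,*
$$\int\phi\,\big\{\varphi\,(Lu-\lambda^2u)+u\operatorname{tr}(A\nabla^2\varphi)\big\}\,d\mu=\sum_{j=1}^Q\mathcal E_\lambda(u\,\partial_j\varphi,\ x_j\phi).\tag{6.3}$$

*Proof.* Fix $\zeta$, and let $p(\eta)$ be the difference of the two sides of (6.2) for $f=e_{\zeta+\eta}$ and $g=e_{-\eta}$. By Lemma 6.1, $p$ is affine. Exchanging $f$ and $g$ gives $p(\eta)=p(-\zeta-\eta)$, so $p$ is constant. Also $p(0)=0$.

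This proves (6.2) for trigonometric polynomials. These approximate any $C^1$ function, together with its gradient, uniformly on $\mathbb X$. Since $\mathcal E$ is closed, the continuity statement and (6.2) follow.

Next put $P(s)=\mathcal E_\lambda(e_{(1-s)\xi}u,\,e_{s\xi}\phi)$. By Lemma 6.1, this is a polynomial of degree at most $2$ whose coefficient of $s^2$ is $\int(\xi\cdot A\xi)e_\xi u\phi\,d\mu$. We have $P(0)=0$, and the continuity just proved gives $P'(0)=\mathcal E_\lambda(e_\xi u,\,i(\xi\cdot x)\phi)$. Evaluating $P(1)$ yields (6.3) for $\varphi=e_\xi$. The general case follows by approximation in $C^2$. ∎

### 6.2 Local Behavior of the Kernel

We need two preparatory lemmas. For real $h\in\mathcal F$, let $N_h(x,r)$ be the supremum of $\mathcal E(v,h)^2$ over all real $v\in\mathcal F$ that vanish outside $\mathbb B(x,r)$ and satisfy $\mathcal E(v,v)+r^{-2}\|v\|_2^2\le1$.

**Lemma 6.3.** *For almost every $x$, we have $N_h(x,r)=o(r^q)$ as $r\to0$.*

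*Proof.* Functions supported in disjoint closed balls are $\mathcal E$-orthogonal. Bessel's inequality therefore gives $\sum_iN_h(x_i,r_i)\le\mathcal E(h,h)$ for disjoint balls $\mathbb B(x_i,r_i)$. By the $5r$ covering lemma and (4.1), the set where $\limsup_{r\to0}r^{-q}N_h(x,r)>\alpha$ has outer measure at most $5^q\kappa\,\mathcal E(h,h)/\alpha$.

If $P$ is a finite real combination of the $\phi_k$, then $LP$ is bounded, so $N_P(x,r)=O(r^{q+2})$. Since $N_h^{1/2}$ is a seminorm in $h$, the set above does not change when $h$ is replaced by $h-P$. We can make $\mathcal E(h-P,h-P)$ arbitrarily small. ∎

**Lemma 6.4.** *Let $\sigma_n$ be signed measures on $\mathbb R^m$ with uniformly bounded mass and support, converging weakly to $\sigma$. Suppose that $\epsilon_n\to0$ and*
$$\Big|\int\Delta\varphi\,d\sigma_n\Big|\le\epsilon_n\sup|\nabla^2\varphi|+c\,\|\varphi\|_{C^1},\qquad\varphi\in C_c^\infty(\mathbb R^m).$$
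*Then $\sigma$ has a density $g$, and the densities of the absolutely continuous parts of $\sigma_n$ converge to $g$ in Lebesgue measure.*

*Proof.* By the Hahn–Banach theorem,
$$(1-\Delta)\sigma_n=\tau_n^0+\operatorname{div}\tau_n^1+\operatorname{div}\operatorname{div}\tau_n^2,$$
where the measures $\tau^0_n,\tau^1_n$ have bounded mass and $\tau_n^2$ has mass $O(\epsilon_n)$. Let $J$ be the kernel of $(1-\Delta)^{-1}$. Since $J$ and $\nabla J$ are integrable, the functions $g_n=J*(\tau_n^0+\operatorname{div}\tau_n^1)$ are precompact in $L^1_{\rm loc}$.

The remainder $\sigma_n-g_n=(1-\Delta)^{-1}\operatorname{div}\operatorname{div}\tau_n^2$ tends to zero in distributions. Hence $\sigma$ has a density $g$, and $g_n\to g$ in $L^1_{\rm loc}$.

The operators $(1-\Delta)^{-1}\partial_i\partial_j$ are of weak type $(1,1)$. We apply this to mollifications of $\tau_n^2$ and let the mollification scale tend to zero. By the Lebesgue differentiation theorem and Fatou's lemma, the set where $|\sigma_n^{\rm ac}-g_n|>\alpha$ has measure $O(\epsilon_n/\alpha)$. ∎

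We call $x_0\in\mathbb X_+$ **good** if (4.2) holds at $x_0$ for almost every $y$ and all $t\in(0,1]$, and if some $\phi=\phi_k$ with $\phi(x_0)\ne0$ satisfies
$$\int_{\mathbb B(x_0,r)}\big(|A-A(x_0)|+|\phi-\phi(x_0)|\big)d\mu+\sum_jN_{x_j\phi}(x_0,r)=o(r^q).\tag{6.4}$$
By the differentiation theorem for Radon measures and Lemma 6.3, there is a Borel set $G$ of good points with full measure in $\mathbb X_+$.

Fix $x_0\in G$ and write $A_0=A(x_0)$. We use the variable $z=n(y-x_0)$, and keep the same symbol for a function of $y$ and the corresponding function of $z$. Let $\mu_n$ be the image of $n^q\mu$ in this variable. It satisfies (4.1). For $t\le n^2$ put
$$u_n^t=n^{-q}K_{t/n^2}(x_0,\cdot),\qquad\text{so that}\qquad|u_n^t(z)|\le\kappa_1t^{-q/2}e^{-\kappa_2|z|^2/t}\quad\mu_n\text{-a.e.}\tag{6.5}$$
Let $\gamma_t$ be the centered Gaussian measure with covariance $2tA_0$, possibly degenerate.

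**Lemma 6.5.** *Let $t>0$.*

*(a) The measures $u_n^t\mu_n$ converge weakly to $\gamma_t$.*

*(b) Let $\pi:\mathbb R^Q\to\mathbb R^m$ be linear with $\pi A_0\pi^T$ invertible, and let $\chi\in C_c^\infty(\mathbb R^Q)$. Then the density of the absolutely continuous part of $\pi_*(\chi u_n^t\mu_n)$ converges in measure to the density of $\pi_*(\chi\gamma_t)$.*

*Proof.* Fix $\rho>0$. We claim that there are numbers $\epsilon_n\to0$ such that
$$\Big|\int\big\{\varphi\,n^{-2}Lu+u\operatorname{tr}(A_0\nabla_z^2\varphi)\big\}\,d\mu_n\Big|\le\epsilon_n\|\varphi\|_{C^2}\tag{6.6}$$
whenever $\varphi=\varphi(z)$ is a $C^2$ function supported in $\mathbb B(0,\rho)$, and $u\in\operatorname{Dom}L$ is real with $|u|\le1$ and $|Lu|\le n^2$.

To see this, let $\|\varphi\|_{C^2}=1$ and apply (6.3) in the variable $y$. The functions $v_j=u\,\partial\varphi/\partial y_j$ are $O(n)$ and vanish outside $\mathbb B(x_0,\rho/n)$. By (6.2) and (4.1),
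$$\mathcal E(v_j,v_j)+n^2\|v_j\|_2^2=O(n^{4-q}).$$
By (6.4), the right side of (6.3) is therefore $o(n^{2-q})$. On the left side we may drop the term with $\lambda^2$, and replace $A$ and $\phi$ by their values at $x_0$, with an error $o(n^{2-q})$. Dividing by $n^{2-q}\phi(x_0)$ gives (6.6).

By (4.3), both $u_n^s$ and $n^{-2}Lu_n^s=-\partial_su_n^s$ are bounded, uniformly for $s$ in a compact subset of $(0,\infty)$. Thus (6.6) applies to $u_n^s$, up to a constant factor.

(a) Let $f\in C_c^\infty(\mathbb R^Q)$ and $\varphi_s=f*\gamma_{t-s}$, so that $\partial_s\varphi_s=-\operatorname{tr}(A_0\nabla^2\varphi_s)$. Let $\chi_\rho=\chi_1(\cdot/\rho)$, where $\chi_1$ is a smooth cutoff supported in the unit ball and equal to $1$ near $0$. By (6.5),
$$\int|u_n^s|\,d\mu_n\lesssim1,\qquad\int|z||u_n^s|\,d\mu_n\lesssim\sqrt s.$$
Hence, for fixed $\delta>0$ and $\rho\ge1$, (6.6) gives
$$\frac d{ds}\int\chi_\rho\varphi_s\,u_n^s\,d\mu_n=O(1/\rho)+o(1),\qquad\text{uniformly for }\delta\le s\le t .$$
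We integrate in $s$, let $n\to\infty$, and then let $\rho\to\infty$. This gives
$$\int fu_n^t\,d\mu_n=\int\varphi_\delta u_n^\delta\,d\mu_n+o(1)=\varphi_\delta(0)\int u_n^\delta\,d\mu_n+O(\sqrt\delta)+o(1).$$
Now $\int\phi\,u_n^\delta\,d\mu_n=e^{-\lambda^2\delta/n^2}\phi(x_0)$. By (6.4) and (6.5), it follows that $\int u_n^\delta\,d\mu_n\to1$. Letting $\delta\to0$ proves (a).

(b) After a linear change of variables in $\mathbb R^m$ we may assume $\pi A_0\pi^T=I$. We apply (6.6) to $\chi(z)\varphi(\pi z)$. The only term containing second derivatives of $\varphi$ is $\chi u_n^t\,(\Delta\varphi)\circ\pi$. Thus the measures $\pi_*(\chi u_n^t\mu_n)$ satisfy the hypothesis of Lemma 6.4. ∎

*Proof of Theorem 5.1.* Let $x_0\in G$. By Lemma 6.5(a) and (6.5),
$$\gamma_1(\{|z|<\rho\})\le\kappa_1\liminf_{n\to\infty}\mu_n(\mathbb B(0,\rho))\le\kappa_1\kappa\rho^q.\tag{6.7}$$
Letting $\rho\to0$ shows that $\operatorname{rank}A(x_0)\ge q$. Taking $\rho=1$ and using $A\le bI$ shows that the lower density of $\mu$ at $x_0$ is $\gtrsim1$. So Proposition 4.1 applies to $G$, and $\mathcal H^q(G)<\infty$.

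Let $F\subseteq G$ be compact with $\mu(F)>0$. Choose $x_0\in F$ with $\mu(\mathbb B(x_0,r)\setminus F)=o(r^q)$, and let $m=\operatorname{rank}A_0$. We claim that $\pi(F)$ has positive Lebesgue measure for every linear $\pi:\mathbb R^Q\to\mathbb R^m$ with $\pi A_0\pi^T$ invertible.

Otherwise $F$ contributes only to the singular part of $\pi_*(\chi u_n^1\mu_n)$, and the absolutely continuous part has mass $o(1)$. Lemma 6.5(b) then gives $\pi_*(\chi\gamma_1)=0$. This is false when $\chi\ge0$ and $\chi(0)>0$.

Since $\mathcal H^q(F)<\infty$, the claim implies $m\le q$. Hence $q=m$ is an integer. As $F$ was arbitrary, $\operatorname{rank}A=q$ almost everywhere on $G$.

The claim applies to the orthogonal projections onto all $q$-planes near the range of $A_0$. By Proposition 4.1(b), $\mu|_G$ is $q$-rectifiable. ∎

*Proof of Theorem 5.2.* Part (c) is (6.2) with $u=1$.

For the rest, let $x_0\in G$ be a point where $\operatorname{rank}A_0=q$ and Proposition 4.1(c) holds. Put $\theta=\theta(x_0)$ and $\Gamma_n=n(\Gamma-x_0)$. On bounded sets, $\Gamma_n\to\mathbb T_{x_0}$ in $C^1$, and $\mu_n-\theta\mathcal H^q|_{\Gamma_n}\to0$ in total variation.

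It follows that $\gamma_t$ is carried by $\mathbb T_{x_0}$, so this plane is the range of $A_0$. Letting $\rho\to0$ in (6.7) gives $\det(A_0|_{\mathbb T_{x_0}})\gtrsim1$. Since $A_0\le bI$, the nonzero eigenvalues are $\sim1$.

The density of $\gamma_t$ on $\mathbb T_{x_0}$ is the restriction of
$$p_t(z)=(2\pi)^{-q}\int_{\mathbb T_{x_0}}e^{-t\xi\cdot A_0\xi}e^{i\xi\cdot z}d\xi,\qquad z\in\mathbb R^Q.$$
We apply Lemma 6.5(b) to the orthogonal projection onto $\mathbb T_{x_0}$. For large $n$ this projection is injective on $\Gamma_n\cap\operatorname{supp}\chi$, with Jacobian tending uniformly to $1$. The lemma therefore says that $\chi\cdot(\theta u_n^t-p_t)\to0$ in $\mu_n$-measure. These functions are uniformly bounded, so
$$\int_{\mathbb B(0,\rho)}|u_n^t-p_t/\theta|^2d\mu_n\to0\qquad\text{for every }\rho.\tag{6.8}$$

This is the formula in (b) for $H(s)=e^{-ts^2}$. Given a continuous compactly supported $H$ and $\epsilon>0$, the Weierstrass theorem provides a finite combination $H_1$ of such functions with $|H(s)-H_1(s)|\le\epsilon e^{-s^2}$. By (4.3), replacing $H$ by $H_1$ changes $n^{-q}\Phi_n(H;x_0,\cdot)$ by $O(\epsilon)$ in $L^2(\mu_n)$. It changes the integral over $\mathbb T_{x_0}$ by $O(\epsilon)$ uniformly. This proves (b).

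Finally, (6.8) and (6.5) give
$$n^{-q}K_{2/n^2}(x_0,x_0)=\int(u_n^1)^2d\mu_n\to p_2(0)/\theta=(8\pi)^{-q/2}w(x_0).$$
Thus $(4\pi t)^{q/2}K_t(x_0,x_0)\to w(x_0)$ as $t\to0$. Karamata's Tauberian theorem gives the first limit in (a). The second follows from (4.3) and dominated convergence. ∎

### 6.3 Uniform Rectifiability

In this section we assume only (4.1) and (5.1), and write $E=\operatorname{supp}\mu$. Note that (4.1) forces $q\le Q$.

Let $f\in C^1(\mathbb R^Q)$ vanish outside a set $S$ of sufficiently small measure. Using $\|f\|_1^2\le\mu(S)\|f\|_2^2$ in (5.1), with $t$ a large multiple of $\mu(S)^{2/q}$, we obtain
$$\|f\|_2\lesssim\mu(S)^{1/q}\|\nabla f\|_2.\tag{6.9}$$

**Lemma 6.6.** *We have $\mu(\mathbb B(x,r))\sim r^q$ for $x\in E$ and $r\le1$. Hence $E$ is $q$-regular and $\mu\sim\mathcal H^q|_E$.*

*Proof.* Put $D(y,r)=r^{-q}\mu(\mathbb B(y,r))$. Applying (6.9) to a cutoff function gives $D(y,r/2)\lesssim D(y,r)^{1+2/q}$ whenever $r\le1$ and $D(y,r)$ is small.

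If $D(x,r)$ were small enough, iteration would give $\mu(\mathbb B(y,s))=O(s^{Q+1})$ uniformly for $y\in\mathbb B(x,r/2)$. A covering by small balls would then give $\mu(\mathbb B(x,r/2))=0$, a contradiction. ∎

Fix a grid of half-open dyadic cubes, and ignore cubes of measure zero. We write $\ell(R)$ for the side of a cube $R$, and $\langle\cdot\rangle_R$ for the $\mu$-average over it. The operator $\mathsf E_j$ averages over cubes of side $2^{-j}$. Matrices carry the Frobenius norm.

Let $Z_R$ be the orthogonal complement of $\{\nabla f:f\in C_c^1(\operatorname{int}R)\}$ in $L^2(R,\mu;\mathbb R^Q)$. Let $V_R$ be the matrix field such that $V_R\xi$ is the orthogonal projection of the constant field $\xi$ onto $Z_R$. Put $a_R=\langle V_R\rangle_R$. Then $a_R=\langle V_R^TV_R\rangle_R$, so $0\le a_R\le I$, and
$$\xi\cdot a_R\xi=\inf\big\{\langle|\xi+\nabla f|^2\rangle_R:f\in C_c^1(\operatorname{int}R)\big\}.\tag{6.10}$$

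Let $V_j$ and $a_j$ equal $V_R$ and $a_R$ on each cube $R$ of side $2^{-j}$. Fix an integer $M\ge1$. For $\ell(R)=2^{-j}$, define
$$\bar a_R=\langle a_{j+M}\rangle_R,\qquad\delta_R=\big\langle\operatorname{tr}a_{j+M}+|a_{j+M}|^2\big\rangle_R-\operatorname{tr}a_R-|a_R|^2 .$$

**Lemma 6.7.** *We have $\bar a_R\ge a_R$ and $\operatorname{tr}(\bar a_R-a_R)\le\delta_R$. For every cube $R_0$,*
$$\sum_{R\subseteq R_0}\delta_R\,\mu(R)\le2QM\mu(R_0).\tag{6.11}$$
*For every $f\in C_c^2(\operatorname{int}R)$,*
$$\Big|\int a_R\nabla f\,d\mu\Big|\lesssim\mu(R)\big(\delta_R^{1/2}\sup|\nabla f|+2^{-M}\ell(R)\sup|\nabla^2f|\big).\tag{6.12}$$

*Proof.* Let $l=j+M$. The restriction of a field in $Z_R$ to a subcube $S$ lies in $Z_S$. So $V_j$ and $V_l$ come from nested projections, and
$$\big\langle(V_l-V_j)^T(V_l-V_j)\big\rangle_R=\bar a_R-a_R .$$
In particular $\bar a_R\ge a_R$, and hence $\operatorname{tr}(a_R(\bar a_R-a_R))\ge0$. This gives
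$$\langle|a_l-a_R|^2\rangle_R\le\langle|a_l|^2\rangle_R-|a_R|^2 .$$
The trace bound follows. Since $\mathsf E_lV_j-a_R=\mathsf E_l(V_j-V_l)+(a_l-a_R)$, we also obtain
$$\langle|\mathsf E_lV_j-a_R|^2\rangle_R\le2\delta_R .$$

The sum in (6.11) telescopes over generations, and $0\le\operatorname{tr}a_j+|a_j|^2\le2Q$. This proves (6.11).

Finally, $\int V_R^T\nabla f\,d\mu=0$, so
$$\int a_R\nabla f\,d\mu=\int_R(a_R-\mathsf E_lV_j)^T\nabla f\,d\mu+\int_RV_R^T(\mathsf E_l\nabla f-\nabla f)\,d\mu .$$
The Cauchy–Schwarz inequality and $\langle|V_R|^2\rangle_R\le Q$ give (6.12). ∎

By the usual one-third trick, there are finitely many dyadic grids with the following property. For $x\in E$ and $r\le1$, one of them has a cube $R=R(x,r)$ with $\mathbb B(x,4r)\subset\operatorname{int}R$ and $\ell(R)\sim r$. By Lemma 6.6, $\mu(R)\sim r^q$.

**Lemma 6.8.** *There are $\epsilon_0>0$ and $M_0$ with the following property. If $M\ge M_0$, $R=R(x,r)$, and $P$ is an orthogonal projection whose kernel has dimension $d<q$, then $\operatorname{tr}(P\bar a_R)\ge\epsilon_0$.*

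*Proof.* Suppose that $\operatorname{tr}(P\bar a_R)<\epsilon_0\le1$. We apply (6.10) to each subcube of side $2^{-M}\ell(R)$ and to an orthonormal basis of the range of $P$. This gives a $C^1$ map $Y(y)=Py+f(y)$ such that
$$\int_R|\nabla Y|^2d\mu\lesssim\epsilon_0r^q,$$
where $f$ is a sum of maps compactly supported in the interiors of the subcubes. By (6.9) on each subcube, $\int_R|f|^2d\mu\lesssim4^{-M}r^{q+2}$.

Let $\psi_\nu$ be the integer translates of a smooth compactly supported function with $\sum_\nu\psi_\nu^2=1$. Let $\chi$ be a cutoff supported in $\mathbb B(x,r)$, equal to $1$ on $\mathbb B(x,r/2)$, with $|\nabla\chi|\lesssim1/r$. For $0<\rho<1$ put $f_\nu=\chi\,\psi_\nu(Y/(\rho r))$. Then
$$\sum_\nu\|f_\nu\|_2^2\gtrsim r^q,\qquad\sum_\nu\|\nabla f_\nu\|_2^2\lesssim r^{q-2}(1+\epsilon_0\rho^{-2}),\qquad\sum_\nu\|f_\nu\|_1\lesssim r^q .$$

The part of $\operatorname{supp}f_\nu$ where $|f|\le\rho r$ lies within $O(\rho r)$ of a $d$-plane. It is therefore covered by $O(\rho^{-d})$ balls of radius $\rho r$. By (4.1) and Chebyshev's inequality,
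$$\|f_\nu\|_1\lesssim r^q(\rho^{q-d}+4^{-M}\rho^{-2}).$$

We now sum (5.1) over the $f_\nu$, with $t=\tau r^2$ and $\tau\le1$. The result is
$$1\lesssim\tau(1+\epsilon_0\rho^{-2})+\tau^{-q/2}(\rho^{q-d}+4^{-M}\rho^{-2}).$$
This is false if we choose first $\tau$, then $\rho$, and then $\epsilon_0$ and $4^{-M_0}$ small enough. ∎

**Theorem 6.9.** *If (4.1) and (5.1) hold, then $q$ is an integer and $E$ is uniformly rectifiable.*

*Proof.* Let $m=\lceil q\rceil$ and $0<\epsilon<1$. We will choose $M\ge M_0$ and $0<\delta\le\epsilon_0/2$ depending on $\epsilon$. Suppose that $R=R(x,r)$ has $\delta_R\le\delta$.

Apply Lemma 6.8 with the kernel of $P$ spanned by the top $m-1$ eigenvectors of $a_R$. By Lemma 6.7, $\operatorname{tr}(Pa_R)\ge\epsilon_0/2$. So the $m$-th largest eigenvalue of $a_R$ is at least $\epsilon_0/(2Q)$. Let $W$ be the span of the top $m$ eigenvectors.

Let $y\in E\cap\mathbb B(x,r)$, and let $v\in W$ with $|v|\le2r$. Then $v=a_R\xi$ with $|\xi|\lesssim r$. Let $f\ge0$ be a standard bump function supported in $\mathbb B(y,\epsilon r)$, so that $\int f\,d\mu\gtrsim(\epsilon r)^q$. Applying (6.12) to the translates $f(\cdot-sv)$, $0\le s\le1$, gives
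$$\Big|\int f(\cdot-v)\,d\mu-\int f\,d\mu\Big|\lesssim r^q\big(\delta^{1/2}\epsilon^{-1}+2^{-M}\epsilon^{-2}\big).$$
We fix $M$ and $\delta$ so that this forces $\int f(\cdot-v)\,d\mu>0$. Then
$$\operatorname{dist}(y+v,E)\le\epsilon r\qquad\text{for all }y\in E\cap\mathbb B(x,r),\ v\in W,\ |v|\le2r.\tag{6.13}$$

A given cube equals $R(x,r)$ only when $x\in R$ and $r\sim\ell(R)$. By (6.11), for $x_0\in E$ and $\rho\le1$,
$$\int_0^\rho\mu\{x\in E\cap\mathbb B(x_0,\rho):\delta_{R(x,r)}>\delta\}\,\frac{dr}r\lesssim\frac M\delta\,\rho^q.\tag{6.14}$$

In particular, for every $\epsilon$ some pair $(x,r)$ satisfies (6.13). Then $E\cap\mathbb B(x,4r)$ contains $\gtrsim\epsilon^{-m}$ points that are $\epsilon r$-separated. Lemma 6.6 gives $\epsilon^{q-m}\lesssim1$, so $q=m$.

Now (6.13) says that $(x,r)$ is $\epsilon$-flat, with $U=(E\cap\mathbb B(x,r))+W$. The scales between $1$ and $\operatorname{diam}E$ contribute a bounded amount to (4.4), so (6.14) implies (4.4). Proposition 4.2(a) completes the proof. ∎

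### 6.4 The Characterizations

*Proof of Theorem 5.3.* Assume (a). By (6.2) with $u=1$, every real $f\in C^1(\mathbb R^Q)$ lies in $\mathcal F$, and $\mathcal E(f,f)\le b\|\nabla f\|_2^2$. Hence
$$\|f\|_2^2=\langle f-T_tf,f\rangle+\langle T_tf,f\rangle\le bt\|\nabla f\|_2^2+\kappa_1t^{-q/2}\|f\|_1^2 .$$
This is (b). Uniform rectifiability follows from Lemma 6.6 and Theorem 6.9.

The converse combines two known results. By [6], the lower semicontinuous envelope in $L^2(\mu)$ of $\int|\nabla f|^2d\mu$ is the closure of a form $\int|P(x)\nabla f|^2d\mu$ on smooth functions, where $P(x)$ is a measurable field of orthogonal projections. This closure $\mathcal E_0$ is a strongly local regular Dirichlet form on $\operatorname{supp}\mu$. It vanishes on constants, and the function $\xi\cdot x$ has energy density at most $|\xi|^2$.

Inequality (5.1) passes to the envelope. Optimizing in $t$ gives
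$$\|f\|_2^{2+4/q}\lesssim\big(\mathcal E_0(f,f)+\|f\|_2^2\big)\|f\|_1^{4/q}.$$
By [7, Theorem 3.25], the semigroup of $\mathcal E_0$ then has a kernel satisfying
$$0\le K_t(x,y)\lesssim t^{-q/2}\exp\big(-\xi\cdot(x-y)+c|\xi|^2t\big),\qquad0<t\le1,\ \xi\in\mathbb R^Q .$$
Optimizing in $\xi$ gives (4.2). The semigroup is Hilbert–Schmidt, so it has an orthonormal eigenbasis. We may take $\phi_0\equiv1$. ∎

*Proof of Corollary 5.4.* By Proposition 4.2(b), a $q$-regular subset of a uniformly rectifiable set is uniformly rectifiable. Sufficiency therefore follows from Theorem 5.3.

Conversely, let $E$ be compact and uniformly rectifiable, and take $z$ and $\omega$ from Proposition 4.2(b). Choose a closed cube $D$ with $E\subseteq z(D)$. Let $\mu$ be the normalized image of $\omega\,dx|_D$ under $z$. It satisfies (4.1), and its support is $z(D)$.

Let $q\ge2$ and $q'=q/(q-1)$. For $A_1$ weights and compactly supported $F$, we have the Sobolev inequality [12]
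$$\Big(\int|F|^{q'}\omega\Big)^{1/q'}\lesssim\int|\nabla F|\,\omega^{1/q'}.$$
We extend $f\circ z$ and $\omega$ from $D$ by even reflections, which preserves the $A_1$ condition, and multiply the former by a cutoff. Since $\omega$ is bounded below on $D$ and $|\nabla z|\lesssim\omega^{1/q}$, we obtain
$$\|f\|_{q'}\lesssim\|\nabla f\|_1+\|f\|_1,\qquad f\in C^1(\mathbb R^{Q+1}).$$
For $q=1$ this holds with $q'=\infty$, by the fundamental theorem of calculus.

Apply this inequality to $f^2$, and use $\|f\|_2^{q+1}\le\|f\|_1\|f\|_{2q'}^q$. The result is
$$\|f\|_2^{1+2/q}\lesssim\|f\|_1^{2/q}\big(\|\nabla f\|_2+\|f\|_2\big).$$
Young's inequality gives (5.1), and Theorem 5.3 applies. ∎

## 7 Conclusion

For data in a Euclidean space, the Gaussian upper bound is a geometric assumption. It allows corners, crossings and rough metrics, but it forces integer dimension, tangent planes, and Euclidean spectral asymptotics. A theory of learning on fractal subsets of $\mathbb R^Q$ must therefore give up (4.1) or (4.2), or use a metric not comparable to the Euclidean one.

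Two questions remain open here.

- The systems constructed in Section 6.4 are bounded and measurable. Which measures admit a continuous system?
- Our constants in Theorem 6.9 depend on $Q$. Can they be made independent of the ambient dimension?
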